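# Online Envy-Free Division of Non-identical Random Goods with a Fixed Number of Goods per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kale, Kulkarni and Garg give online algorithms that divide $m=\Omega(n\log n)$ non-identical random goods among $n$ agents without envy. We determine how far this guarantee extends to $m=rn$ goods, for every fixed integer $r\ge2$. We assume that each good has its own utility distribution, with density between constants $\alpha>0$ and $\beta$ on $[0,1]$. The algorithm knows $m$ and the distributions, and sees all $n$ utilities of each arriving good.

We prove that an online algorithm can be envy-free with high probability if and only if the goods can be split into groups of $r$ whose distributions can be coupled so that a group's total utility exceeds $r-1$ by a vanishing amount on average. Thus $2n$ uniform goods suffice. For $\alpha<1<\beta$, all admissible distributions can be handled exactly when $r\ge 2(\beta-\alpha)/(1-2\alpha+\alpha\beta)$. When all but $o(n)$ goods share a distribution, we find the optimal success probability up to $o(1)$. For identically distributed goods it converges to $\prod_{k\ge1}(1-p^k)$ for an explicit $p\le 1/r$. In contrast, one differently distributed good can push it below any prescribed positive constant.

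## 1 Introduction

An allocation is envy-free if no agent prefers another agent's bundle to her own. Such allocations need not exist, and a long line of work asks how many goods make them likely when utilities are random.

Kale, Kulkarni and Garg (2025) study this question when every good has its own distribution. Their envy-freeness results for goods are of two kinds. For $m=\Omega(n\log n)$, they allocate each good on arrival, after sampling a few agents. For $m\ge5n$ divisible by $n$, they give a matching argument that looks at all goods together. This leaves the following question.

*In the range where matching works, can the goods still be allocated one at a time, immediately and irrevocably?*

The random model goes back to Dickerson et al. (2014). They show that giving each good to the agent who values it most, which is an online rule, is envy-free with high probability for $m=\Omega(n\log n)$. They also show that $m=n$ goods do not suffice even offline. Manurangsi and Suksompong (2020) prove that this rule needs order $n\log n$ goods. For identically distributed goods, they give an offline algorithm for $m=rn$ with $r\ge2$. They also prove non-existence for $m=O(n)$ when $m$ is at distance at least $n^{\epsilon}$ from every multiple of $n$. Offline round robin works for every $m=\Omega(n\log n/\log\log n)$ (Manurangsi and Suksompong 2021).

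On the online side, Bai and Gölz (2022) use a weighted welfare rule for non-identical agents and $m=\Omega(n\log n)$. Benadè et al. (2024) and Halpern et al. (2025) bound online envy for stochastic values as the number of goods tends to infinity. We know of no earlier online guarantee of exact envy-freeness for $m=O(n)$ random goods.

We answer the question for every fixed $r\ge2$. Offline, $r=2$ works for every identical distribution in our class. Online, the answer depends on the distributions through an optimal coupling problem, and no single $r$ works for all density bounds.

### 1.1 Our Model

**Fair allocation problem.** There are $n$ agents and $m=rn$ goods, where the integer $r\ge2$ is fixed. Utilities $u_i(j)\in[0,1]$ are additive. An allocation $(A_1,\dots,A_n)$ partitions the goods. It is *envy-free* if $u_i(A_i)\ge u_i(A_k)$ for all $i,k$, and *balanced* if every bundle has $r$ goods.

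We work with the *shortfalls* $d_i(j)=1-u_i(j)$, also extended additively. A balanced allocation is envy-free exactly when $d_i(A_i)\le d_i(A_k)$ for all $i,k$.

**Distributions of utilities.** All utilities are independent. The shortfalls of good $j$ have distribution function $F_j$, with density between $\alpha$ and $\beta$ on all of $[0,1]$. The constants $0<\alpha\le1\le\beta$ are fixed, while the $F_j$ may depend on $n$. Write $\bar F=\frac1m\sum_jF_j$. Asymptotics are as $n\to\infty$, and *with high probability* means with probability $1-o(1)$.

**Online algorithms.** The algorithm knows $n$, $m$ and the $F_j$. Goods arrive in the order $1,\dots,m$. The algorithm sees the $n$ utilities of the arriving good and must allocate it before the next one arrives. Let $\mathrm{OPT}_n$ be the supremum, over randomized online algorithms, of the probability that the final allocation is envy-free. Our impossibility results therefore also cover algorithms that sample only some of the utilities.

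**Couplings.** A *coupling* of a set $G$ of goods is a random vector $(D_j)_{j\in G}$ with $D_j\sim F_j$ and arbitrary dependence. Define

$$\Delta_n(t)=\inf\ \frac1n\sum_{G}\mathbb E\Big[\Big(t-\sum_{j\in G}D_j\Big)^+\Big].$$

The infimum is over partitions of the goods into $n$ groups $G$ of size $r$, with one coupling for each group. In terms of utilities, $\Delta_n(1)$ is the least average expected excess of a group's total over $r-1$.

For a distribution $F$, let $\theta(F)$ be the supremum of those $t$ for which some $D_1,\dots,D_r$, each with law $F$, satisfy $D_1+\dots+D_r\ge t$ almost surely. Finally, put

$$P_n(t)=\prod_{k=1}^{n}\Big(1-\big(1-F_{m-k+1}(t)\big)^k\Big).$$

Note that $P_n(t)=1$ for $t\ge1$.

## 2 Our Contribution and Techniques

All statements are in the model of Section 1.1.

### 2.1 When Online Envy-freeness Is Possible

**Theorem 2.1.** *$\mathrm{OPT}_n\to1$ if and only if $\Delta_n(1)\to0$. Moreover, for every $c>0$ there is $c'>0$ such that $\mathrm{OPT}_n\le1-c'$ for all large $n$ with $\Delta_n(1)\ge c$.*

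Envy-free allocations turn out to be balanced, so the last few goods are forced on a few agents, who may value them at almost nothing. These agents can be protected only by making every other bundle worth at most about $r-1$ to them. One agent can be protected by grouping goods according to her realized values. A counting argument shows that protecting many agents at once requires a grouping of the distributions themselves.

**Corollary 2.2.** *Let $\alpha<1<\beta$. Then $\mathrm{OPT}_n\to1$ for every admissible choice of distributions if and only if*

$$r\ge r^*:=\frac{2(\beta-\alpha)}{1-2\alpha+\alpha\beta}.$$

*In particular, $r\ge2\beta$ suffices.*

### 2.2 The Optimal Success Probability

**Theorem 2.3.** *$\mathrm{OPT}_n\le P_n(\theta(\bar F))+o(1)$.*

**Theorem 2.4.** *Let $t\in(0,1]$ be fixed. If $\Delta_n(t)\to0$, then $\mathrm{OPT}_n\ge P_n(t)-o(1)$.*

Theorem 2.4 is the main construction. The agent who waits for the $k$-th last good has few goods to choose from, so she must tolerate a larger shortfall. We allow her a shortfall of order $k^{-2/3}$, and a constant shortfall if $k$ is bounded.

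A bounded number of agents are protected by filling bundles according to a plan drawn from the couplings. The others are protected by testing pairs of goods for conflicts. These tests rarely fail because $\sum_k k^{-4/3}$ converges.

**Corollary 2.5.** *If all but $o(n)$ goods have the same fixed shortfall distribution $F$, then $\mathrm{OPT}_n=P_n(\theta(F))+o(1)$. If all goods do, then*

$$\mathrm{OPT}_n\to\prod_{k\ge1}(1-p^k),\qquad p=1-F(\theta(F)).$$

**Corollary 2.6.** *For identically distributed goods, the infimum of $\lim\mathrm{OPT}_n$ over all $F$, $\alpha$ and $\beta$ is $\prod_{k\ge1}(1-r^{-k})$. In contrast, for every $r$ and $\epsilon>0$ there is an instance with $\limsup\mathrm{OPT}_n\le\epsilon$ in which only the last good has a different distribution.*

The infimum is about $0.289$ for $r=2$ and $0.760$ for $r=5$.

**Ideas from earlier work.** Giving agents only goods that they value near $1$, and excluding pairs that another agent also values highly, comes from the offline algorithm of Manurangsi and Suksompong (2020). Lemma 4.1 is a variant of their non-existence argument. Keeping flexible bundles for the leftover goods is in the spirit of the absorbing method (Rödl, Ruciński and Szemerédi 2006). Coupling problems like the one defining $\theta$ are studied in the theory of mixability (Wang and Wang 2011, 2016).

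**Organization.** Section 3 collects tools. Section 4 proves the impossibility results, Section 5 gives the algorithm, and Section 6 derives the corollaries.

## 3 Preliminaries

We use the inequalities of Hoeffding, Chernoff, Markov and Chebyshev in their standard forms. The next result is needed only in Section 6.

**Lemma 3.1 (Wang and Wang 2011).** *Suppose $F$ has a nonincreasing density on $[0,1]$ and mean $\mu\ge1/r$. Then there are $D_1,\dots,D_r$, each with law $F$, whose sum is $r\mu$ almost surely.*

Any random vector with marginals $G_1,\dots,G_r$ on $[0,1]$ can be written as $(G_h^{-1}(V_h))_h$, with each $V_h$ uniform. Replacing $G_h$ by $G_h'$ gives a vector with marginals $G'_h$. We call this *quantile transfer*. It changes coordinate $h$ by $\int|G_h-G_h'|\le\|G_h-G_h'\|_\infty$ in expected absolute value.

**Lemma 3.2.** *Let $F$ have density in $[\alpha,\beta]$ on $[0,1]$, and let $F'$ be any distribution on $[0,1]$.*

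1. *$\theta(F)\ge1/\beta$.*
2. *$\theta(F)\ge\theta(F')-r\|F-F'\|_\infty/\alpha$.*
3. *For $t_0\in(0,1]$, the function $P_n$ is $\beta/(\alpha t_0)^2$-Lipschitz on $[t_0,\infty)$.*

*Proof.* The first claim follows from $F^{-1}(V)+F^{-1}(1-V)\ge1/\beta$. For the second, the two quantile functions differ by at most $\|F-F'\|_\infty/\alpha$, so we apply quantile transfer. For the third, the $k$-th factor of $P_n$ lies in $[0,1]$ and has Lipschitz constant at most $\beta k(1-\alpha t_0)^{k-1}$. Sum over $k$. ∎

## 4 Limits on Online Algorithms

**Lemma 4.1.** *With high probability, every envy-free allocation is balanced.*

*Proof.* An agent values a fixed set of $r+1$ goods above $r$ with probability at least $\gamma=(\alpha/(r+1))^{r+1}$. Choose a constant $s$ with $(1-\gamma)^s\le1/(2r+2)$. By Hoeffding's inequality and a union bound over polynomially many choices, the following hold with high probability.

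- Every set of $r+1$ goods is valued above $r$ by at least $\gamma n/2$ agents.
- For any $s$ disjoint sets of $r+1$ goods, fewer than $n/(r+1)$ agents value each of them at most $r$.

Consider an unbalanced envy-free allocation. Some bundle has more than $r$ goods. By the first property, at least $\gamma n/2\ge s$ agents have utility above $r$, and hence more than $r$ goods. On the other hand, at least $n/(r+1)$ agents have at most $r$ goods, and they value every bundle at most $r$. This contradicts the second property. ∎

*Proof of Theorem 2.3.* Let $\hat F_i$ be the empirical distribution of agent $i$'s $m$ shortfalls. Apply Hoeffding's inequality on a grid of mesh $n^{-1/3}$. With high probability, $\|\hat F_i-\bar F\|_\infty\le(\beta+1)n^{-1/3}$ for all $i$.

Take a balanced envy-free allocation, choose a uniformly random bundle, and order it at random. Agent $i$'s shortfalls for its goods are $r$ variables with law $\hat F_i$ and sum at least $d_i(A_i)$. By Lemma 3.2,

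$$d_i(A_i)\le\theta(\hat F_i)\le t_n:=\theta(\bar F)+r(\beta+1)n^{-1/3}/\alpha .$$

So, outside an event of probability $o(1)$, a successful algorithm gives every good to an agent who holds fewer than $r$ goods and has shortfall at most $t_n$ for it.

Suppose it has done so until good $m-k+1$ arrives. At most $k$ agents then hold fewer than $r$ goods. The conditional probability that one of them has shortfall at most $t_n$ is at most $1-(1-F_{m-k+1}(t_n))^k$. Hence $\mathrm{OPT}_n\le P_n(t_n)+o(1)$, and Lemma 3.2 finishes the proof. ∎

The next lemma is where the individual distributions matter, and not only their average.

**Lemma 4.2.** *Let $c\in(0,1]$ and $\epsilon=c/(r+3)$. There is a constant $J$ with the following property. If $\Delta_n(1)\ge c$, then with high probability there is no partition of the goods into sets of size $r$ for which $J$ agents $i$ have $d_i(B)\ge1-\epsilon$ for every part $B$.*

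*Proof.* Split the admissible distribution functions into finitely many *kinds*, each of diameter at most $\epsilon$ in the supremum norm. This is possible because they are $\beta$-Lipschitz. A *label* is a pair $(\pi,h)$, where $\pi$ is an $r$-tuple of kinds and $h\in[r]$. Let $Q$ be the number of labels.

Fix a labelling of the goods, with classes $M_1,\dots,M_Q$. Call agent $i$ *typical* for it if, for all $q$ and $x$,

$$\Big|\,\#\{j\in M_q:d_i(j)\le x\}-\sum_{j\in M_q}F_j(x)\Big|\le\frac{\epsilon n}{Q}.$$

Apply Hoeffding's inequality on a grid of mesh $\epsilon/(2r\beta Q)$. An agent is atypical with probability at most $e^{-c_1n}$ for large $n$, where $c_1>0$ is a constant. Agents are independent. So the probability that some labelling has $J$ atypical agents is at most $Q^{rn}n^Je^{-c_1Jn}$, which is $o(1)$ for a large constant $J$. Assume that no labelling does.

Suppose that a partition as in the statement exists. Order each part, and label each good by the tuple of kinds of its part and its position in that part. One of the $J$ agents, say $i$, is typical for this labelling.

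Suppose $n_\pi>0$ parts have tuple $\pi$. Choose one of them uniformly, and let $(X_1,\dots,X_r)$ be agent $i$'s shortfalls for it. Then $\sum_hX_h\ge1-\epsilon$. For every good $j$ labelled $(\pi,h)$, the distribution function of $X_h$ is within $\epsilon+\epsilon n/(Qn_\pi)$ of $F_j$. By quantile transfer, each of these $n_\pi$ parts has a coupling with

$$\mathbb E\Big[\Big(1-\sum_j D_j\Big)^+\Big]\le\epsilon+r\epsilon+\frac{r\epsilon n}{Qn_\pi}.$$

There are $Q/r$ tuples. Averaging over all parts gives $\Delta_n(1)\le(r+2)\epsilon<c$, a contradiction. ∎

*Proof of Theorem 2.1.* Sufficiency is Theorem 2.4 with $t=1$.

For the converse, suppose $\Delta_n(1)\ge c$, and take $\epsilon$ and $J$ from Lemma 4.2. Stop the algorithm before the last $rJ$ goods. Let $X$ be the set of agents holding fewer than $r$ goods, or the empty set if someone holds more than $r$. Then $|X|\le rJ$.

With probability at least $(\alpha\epsilon)^{(rJ)^2}$, every agent in $X$ has shortfall at least $1-\epsilon$ for every remaining good. Suppose this happens and the output is balanced and envy-free. At least $J$ agents of $X$ receive a remaining good. Each of them has shortfall at least $1-\epsilon$ for her own bundle, and hence for every bundle. Lemmas 4.1 and 4.2 now give

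$$\mathrm{OPT}_n\le1-(\alpha\epsilon)^{(rJ)^2}+o(1).\qquad∎$$

## 5 An Online Algorithm

We prove Theorem 2.4. Fix $0<\epsilon<t/4$ and set

$$z=t-2\epsilon,\quad\lambda_k=k^{-2/3},\quad x_k=\beta r\lambda_k,\quad\sigma=\frac1{40r},\quad\kappa=\frac{\sigma}{2r+2}.$$

Let $C=C(r,\alpha)$ be the constant of Lemma 5.4 below. Choose the following parameters in order.

1. A power of two $g$ with $2r/g\le\epsilon$.
2. A power of two $\ell\ge256$ with
$$r\lambda_\ell\le\epsilon,\qquad\sum_{k>\ell/2}(1-\alpha t/4)^k\le\epsilon,\qquad C\sum_{h\ge0}(2^h\ell)^{-1/10}\le\epsilon.$$
3. An integer $L>\ell$ with $x_L<1$, with $2\ell^2\sum_{k>L}x_k^2\le\epsilon$, and with
$$(1-x_L)^{-20}\prod_{k>L}\big(1-x_k+x_k(1-x_k)^{-20}\big)\le1+\kappa/6.\tag{1}$$
Such an $L$ exists because $\sum_k x_k^2<\infty$.
4. $T=g^L$, and a power of two $H\ge32rT^{r+1}$.

Let $K$ be the largest power of two not exceeding $(\alpha/g)^Ln/5$. Put $b=K/H$ and $m_1=m-3K/4$. Both $K$ and $b$ are $\Theta(n)$. We assume throughout that $n$ is large.

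The algorithm aims to ensure, for all $i\ne k$,

$$d_k(A_k)\le z\le d_k(A_i)\quad(k\le L),\qquad d_k(A_k)\le r\lambda_k\le d_k(A_i)\quad(k>L).\tag{2}$$

A balanced allocation satisfying (2) is envy-free.

### 5.1 The Plan

The *type* of good $j$ is $(\lfloor g\,d_k(j)\rfloor)_{k\le L}$. Almost surely it lies in $\{0,\dots,g-1\}^L$, so there are $T$ types. The *top* type has all coordinates equal to $g-1$. A *pattern* is an $r$-tuple of types. It is *safe* if its $r$ types sum to at least $gz$ in each coordinate.

Every agent has $r$ slots:

- An agent in $[1,L]$ has $r-1$ *reserved* slots and one *free* slot.
- An agent in $(L,K]$ has $r-1$ slots of the top type and one free slot.
- An agent in $(K,n]$ has $r$ typed slots, forming a pattern.

Split $(L,K]$ into the *blocks* $(L,b],(b,2b],\dots,(K-b,K]$. Split $(K,n]$ into intervals of size between $b/2$ and $b$, also called blocks. Let $Y_\tau$ be the number of goods of type $\tau$ among the first $m_1$ goods.

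**Lemma 5.1.** *Each block in $(K,n]$ can be given one safe pattern so that the total number $c_\tau$ of slots of type $\tau$ satisfies, for every $\tau$,*

$$\Big|\,\mathbb EY_\tau-c_\tau-\frac K{4T}\Big|\le\frac K{16T}.$$

*Proof.* Take groups and couplings attaining $\Delta_n(t)$ up to $o(1)$. Choose a uniformly random group, and draw $L$ independent samples from its coupling, one for each agent $k\le L$. Rounding down gives a random pattern.

Let $e_\tau\ge m(\alpha/g)^L\ge5rK$ be the expected number of goods of type $\tau$ among all $m$ goods. The expected multiplicity of $\tau$ in the random pattern is $e_\tau/n$. By Markov's inequality, with probability $1-o(1)$ all $L$ samples have sum at least $t-\epsilon$. In that case every coordinate sum of the pattern is at least $g(t-\epsilon)-r$.

List $n$ patterns so that each occurs $n$ times its probability, up to rounding. Delete $K$ of them, including the $o(n)$ that violate the last bound. Count the slots of each type in the remaining patterns, together with the top slots of $(L,K]$. These counts total $m-K-O(1)$.

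The numbers $\mathbb EY_\tau-K/(4T)$ total $m-K$. So we can choose an integer target within $O(1)$ of them that has the same total as our counts. Comparing both vectors with $(e_\tau)$ shows that their $\ell_1$ distance is at most $2rK+O(1)\le3rK$.

Move to the target one unit at a time. To move a unit from type $\tau$ to type $\tau'$, take a simple path from $\tau$ to $\tau'$ in the grid of types. At each vertex except the last, take a previously unchanged pattern slot of that type and change it to the next type on the path. Each type has at least $e_\tau-rK-O(1)\ge3rK$ pattern slots, so we never run out.

Each slot changes at most once, by one in one coordinate. All coordinate sums therefore remain at least $g(t-\epsilon)-2r\ge gz$.

Finally, assign the patterns to $(K,n]$ with equal patterns consecutive, and give each block the pattern of its first agent. This alters at most $T^r$ blocks, and hence changes each count by at most $rT^rb\le K/(32T)$. ∎

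### 5.2 The Allocation Rule

**Offers and tests.** An agent $i>\ell$ *likes* good $j$ if $d_i(j)\le\lambda_i$. Define

$$S(j)=\{k>L:d_k(j)<r\lambda_k\},\qquad\rho(j)=\prod_{k\in S(j)}(1-x_k).$$

To *reveal* $j$ is to read $d_k(j)$ for all $k>L$. The first good in a bundle is its *anchor*. Initially all bundles are *unsettled*.

A good $j$ may be *offered* to an agent $i$ who likes it. If her bundle is empty or settled, she accepts. Otherwise we perform a *test*: reveal her anchor $a$, and then $j$, skipping any that is already revealed. If $S(a)\cap S(j)\subseteq\{i\}$, the test passes, she accepts, and her bundle becomes settled. Otherwise she rejects.

A bundle is *stale* if it is unsettled and its anchor has been revealed.

**Lists and phases.** Goods are sent to lists of *rows*, where a row is a set of slots belonging to distinct agents. The *current row* $R$ of a list is its first row with an open slot, and $R'$ is the row after it. A good $j$ sent to the list is processed as follows.

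1. Scan the agents with an open slot in $R$, and offer $j$ to the first who likes it. If there is none, record a *miss*.
2. If $j$ is still unplaced, scan the agents who have an open slot in $R'$ and a bundle that is not stale. Offer $j$ in turn to those who like it, until one accepts. If none accepts, abort.

An accepted good fills the slot in question. A *phase* consists of the goods sent to a list while a given row is current. Each phase has a *size* $N$, specified below. Its *load* is the sum of $\rho(j)^{-10}-1$ over the goods revealed in it.

The algorithm aborts as soon as a phase of size $N$ has more than $\sigma N$ misses, more than $\sigma N$ failed tests, or load above $\kappa N$. After an abort it allocates arbitrarily.

**Stage 1: goods $1,\dots,m_1$.** The slots of each block form $r$ rows, each of a single type or entirely free. There is one list for each type $\tau$. It consists of all rows of type $\tau$, followed by $H/(2T)$ free rows of blocks in $(K/2,K]$. Different lists use different free rows. The top list begins with the rows of the blocks in $(L,K/2]$. All phases have size $b$.

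When good $j$ arrives, read its first $L$ shortfalls. Suppose some $i\le L$ has an open reserved slot, $d_i(j)\le\lambda_L$, and $d_k(j)\ge1-1/g$ for every other $k\le L$. Then put $j$ in that slot, without a test. Otherwise send $j$ to the list of its type.

Abort if a list reaches its last row, or if the stage ends with a reserved or typed slot open.

**Stage 2: the remaining goods.** Send every good to a single list. Its rows are the open free slots of $(N,2N]$, for $N=K/2,K/4,\dots,\ell$. The corresponding phase has size $N$.

The free slots of $[1,\ell]$ form a special *final row*. In the phase of size $\ell$, step 2 is replaced by passing the good to the final row. After that phase, all goods are passed to it. A passed good goes, without a test, to any agent $i\le\ell$ with an open slot and $d_i(j)\le t-3\epsilon$. If there is none, the algorithm fails.

### 5.3 Analysis of a Phase

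In a phase of size $N$, the row $R$ has at most $N$ slots and $R'$ has at least $N/2$. Every agent in these rows, outside the final row, has $\lambda_i\ge N^{-3/4}$.

We regard the algorithm as reading values only when it needs them. The *history* is what it has read so far.

No test begins with both goods revealed. In step 1 the arriving good is unrevealed, and in step 2 the anchor is. If neither is revealed, the anchor is revealed first. So just before the deciding revelation, one good of the test is revealed and the other is not. We call the revealed one the *known* good.

**Lemma 5.2.** *Given the history, each revelation adds to the load a term with mean at most $\kappa/6$ and second moment at most $1$. Each test passes with conditional probability at least $\rho(a)$, where $a$ is its known good.*

*Proof.* Consider a good $j$ about to be revealed in a test for agent $i$. Its coordinates $k>L$ have been examined only by asking whether $k$ likes $j$. Every answer was no, except possibly for $k=i$.

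Given the history, these coordinates are therefore independent. For $k\ne i$, the law is either $F_j$ or $F_j$ conditioned on exceeding $\lambda_k$. In both cases $\Pr[k\in S(j)]\le x_k$.

This gives the bound for the test. Together with (1), it also gives $\mathbb E\rho(j)^{-20}\le1+\kappa/6$, where the first factor in (1) accounts for $k=i$. Both $\rho^{-10}-1$ and its square are at most $\rho^{-20}-1$. ∎

**Lemma 5.3.** *Until the algorithm aborts, each phase of size $N$ has the following properties.*

1. *It places at most $2\sigma N$ goods outside $R$, handles at most $2N$ goods, and makes at most $3N$ revelations.*
2. *Unless $R'$ is the final row, at least $3N/8$ agents have an open slot in $R'$ and a bundle that is not stale.*
3. *The sum of $\rho(a)^{-10}-1$ over the distinct known goods $a$ of its tests is at most $(2r+1)\kappa N$. Each such good has $\rho(a)\ge N^{-1/10}$.*

*Proof.* A good placed outside $R$ caused a miss or a failed test. Each good handled passes at most one test, and each test makes at most two revelations. This proves the first property.

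We next show that no bundle in $[1,K/2]$ is stale when Stage 2 starts. The anchors of agents in $[1,L]$ have not been revealed. If $r\ge3$, each agent in $(L,K/2]$ has accepted at least two offers, so her bundle is settled. If $r=2$, these agents have one typed slot each, and their rows begin the top list. Each of their goods was thus accepted at its first offer, into an empty bundle, and was never revealed.

A failed test creates at most two stale bundles: the tested one, and one in which the rejected good becomes the anchor. Both belong to agents of $R$ or $R'$. In Stage 1, a block supplies $R$ or $R'$ in at most $2r$ phases. In Stage 2, the agents of $R'$ start the phase with no stale bundles. Hence $R'$ has at most $4r\sigma N$ stale bundles and at most $2\sigma N$ filled slots. Since $(4r+2)\sigma\le1/8$, the second property follows.

A known good was revealed either in this phase, or as the anchor of an agent of $R$ in another phase involving that agent. The total load of these phases is at most:

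- $2r\kappa N$ in Stage 1;
- $(N/b)\cdot2r\kappa b+\kappa N$ for the first phase of Stage 2;
- $2\kappa N+\kappa N$ for each later phase.

Each of these phases has size at most $2N$, so $\rho(a)^{-10}\le1+2\kappa N\le N$. ∎

**Lemma 5.4.** *There is $C=C(r,\alpha)$ such that a given phase of size $N$ causes an abort, through one of its three counters or in step 2, with probability at most $CN^{-1/10}$.*

*Proof.* All sums below stop when the phase ends or the algorithm aborts.

*Load.* There are at most $3N$ revelations. By Lemma 5.2, their conditional means total at most $\kappa N/2$, and the centered sum is a martingale with variance at most $3N$. The load exceeds $\kappa N$ with probability at most $12/(\kappa^2N)$.

*Failed tests.* Let $I_s$ indicate that test $s$ passes, and let $p_s$ be its conditional probability of passing. The number of failures equals

$$\sum_s\Big(1-\frac{I_s}{p_s}\Big)+\sum_sI_s\Big(\frac1{p_s}-1\Big).$$

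Each good takes part in at most one passed test. Lemmas 5.2 and 5.3 therefore give

$$\sum_sI_s(p_s^{-2}-1)\le(2r+1)\kappa N,$$

which bounds the second sum. The first sum is a martingale with variance

$$\mathbb E\sum_s\Big(\frac1{p_s}-1\Big)=\mathbb E\sum_s\frac{I_s}{p_s}\Big(\frac1{p_s}-1\Big)\le(2r+1)\kappa N.$$

Since $\sigma=(2r+2)\kappa$, the failures exceed $\sigma N$ with probability at most $(2r+1)/(\kappa N)$.

*Misses.* Suppose $R$ has $y$ open slots. A good misses with conditional probability at most $(1-\alpha N^{-3/4})^y$. So the odds of a miss against an offer in step 1 are at most $N^{3/4}/(\alpha y)$.

Each offer is accepted, or ends in an abort, with conditional probability at least $N^{-1/10}$. The expected number of step 1 offers at this value of $y$ is thus at most $N^{1/10}$. Summing over $y$, the expected number of misses is at most $N^{17/20}(1+\ln N)/\alpha$. Markov's inequality gives a bound of $O(N^{-1/10})$.

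*Step 2.* When a good arrives, at least $3N/8$ agents are eligible for step 2. By Chernoff's bound, at least $\alpha N^{1/4}/8+1$ of them like it, except with probability $e^{-\Omega(N^{1/4})}$. Step 1 makes at most one of them stale.

The probability that $\alpha N^{1/4}/8$ successive offers are all rejected, with no earlier abort, is at most $\exp(-\alpha N^{3/20}/8)$. Take a union bound over the at most $2N$ goods of the phase. ∎

### 5.4 Proof of Theorem 2.4

**Stage 1 succeeds with high probability.** It has $O(1)$ phases, each of size $\Theta(n)$, so Lemma 5.4 contributes $o(1)$. Each good qualifies for a given reserved slot with probability at least a positive constant. Hence all reserved slots are filled with high probability.

By Lemma 5.1 and Hoeffding's inequality, with high probability the number of goods destined for list $\tau$ lies between $c_\tau+K/(8T)$ and $c_\tau+3K/(8T)$, for every $\tau$. Recall that $b\le K/(16T)$.

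While a typed row is current, the list holds at most $c_\tau+b$ goods. So all typed rows get filled. Reaching the last row requires at least $c_\tau+K/(2T)-b$ goods, so this does not happen.

**Stage 2.** Its phases cause an abort with total probability at most $\epsilon$, by Lemma 5.4 and the choice of $\ell$.

Only the final row reads the coordinates $1,\dots,\ell$ of Stage 2 goods. For the analysis, let the rest of the process continue even if the final row fails. Condition on all other values, and suppose that no abort occurs.

The number of remaining goods equals the number of open slots. At most $2\sigma\ell\le\ell/2$ goods are passed to the final row before the last phase ends. Thus all other rows are filled, exactly $\ell$ goods are passed, and these include the last $\ell/2$ goods.

Let $j_k$ be the $k$-th last passed good, so that $j_k=m-k+1$ for $k\le\ell/2$. The final row succeeds with conditional probability

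$$\prod_{k=1}^{\ell}\Big(1-\big(1-F_{j_k}(t-3\epsilon)\big)^k\Big)\ge P_n(t-3\epsilon)-\epsilon.$$

Every passed good is among the last $2\ell$ goods. The anchors of agents in $[1,\ell]$ are selected using only the first $L$ coordinates. So the probability that $S(a)\cap S(j)\ne\emptyset$, for one of these anchors $a$ and one of the last $2\ell$ goods $j$, is at most $2\ell^2\sum_{k>L}x_k^2\le\epsilon$.

**Envy-freeness.** Suppose none of these bad events occurs. The allocation is balanced, and we verify (2).

First consider own bundles.

- For $k\le\ell$, we have $d_k(A_k)\le(r-1)\lambda_L+t-3\epsilon\le z$.
- For $\ell<k\le L$, we have $d_k(A_k)\le r\lambda_\ell\le\epsilon\le z$.
- An agent $k>L$ likes all her goods, so $d_k(A_k)\le r\lambda_k$.

Now let $i\ne k$ and $k\le L$. If $i>K$, then $A_i$ has a safe pattern, so $d_k(A_i)\ge z$. If $i\le K$, then $A_i$ contains a reserved or top good, whose shortfall for $k$ is at least $1-1/g\ge z$.

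Finally, let $i\ne k$ and $k>L$. If $i>\ell$, then agent $i$ accepted an offer into a nonempty bundle, so $A_i$ is settled. If $i\le\ell$, her anchor and her last good have disjoint sets $S$. In either case, $A_i$ contains a good $j$ with $k\notin S(j)$. Hence $d_k(A_i)\ge r\lambda_k$.

We conclude that $\mathrm{OPT}_n\ge P_n(t-3\epsilon)-3\epsilon-o(1)$. Since $\epsilon$ is arbitrary, Lemma 3.2 completes the proof. ∎

## 6 Explicit Thresholds and Examples

*Proof of Corollary 2.5.* Let $t=\min\{\theta(F),1\}$. Group the goods with distribution $F$ together, leaving $o(n)$ exceptional groups. This shows that $\Delta_n(t)\to0$, so Theorem 2.4 gives the lower bound.

Since $\|\bar F-F\|_\infty\to0$, Lemma 3.2 gives $\theta(\bar F)\le\theta(F)+o(1)$. Theorem 2.3 then gives the upper bound. ∎

*Proof of Corollary 2.2.* Let $F^*(x)=\min\{\beta x,\,1-\alpha(1-x)\}$ on $[0,1]$. Every admissible distribution stochastically dominates $F^*$. The density of $F^*$ is nonincreasing, and its mean is

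$$\frac\alpha2+\frac{(1-\alpha)^2}{2(\beta-\alpha)}=\frac1{r^*}.$$

If $r\ge r^*$, Lemma 3.1 couples $r$ copies of $F^*$ with sum $r/r^*\ge1$. Quantile transfer to any $r$ admissible distributions can only increase the sum. Thus $\Delta_n(1)=0$, and Theorem 2.1 applies.

If $r<r^*$, give every good the distribution $F^*$. Then $\theta(F^*)\le r/r^*<1$, and the limit in Corollary 2.5 is below $1$.

Finally, $F^*(x)\le\beta x$ implies that its mean is at least $1/(2\beta)$. So $r^*\le2\beta$. ∎

*Proof of Corollary 2.6.* Let $V$ be uniform, and put $D_h=F^{-1}((V+h/r)\bmod1)$ for $h\in[r]$. Some $D_h$ is always at least $F^{-1}(1-1/r)$. Hence $p\le1/r$ in Corollary 2.5.

For sharpness, take $q,\delta\in(0,1/r)$. Let $F$ be uniform on $[0,1]$ with probability $q$, and uniform on $[0,\delta]$ otherwise. In any coupling, all $r$ variables are at most $\delta$ with probability at least $1-rq>0$. Thus $\theta(F)\le r\delta$ and $p\ge q(1-r\delta)$. This approaches $1/r$ as $q\to1/r$ and $\delta\to0$.

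Now keep this $F$, but make the last good uniform on $[0,1]$. The first factor of $P_n(\theta(F))$ is at most $r\delta$. By Corollary 2.5, $\mathrm{OPT}_n\le r\delta+o(1)$. ∎

**Uniform goods.** For $r=2$, the coupling $(V,1-V)$ gives $\Delta_n(1)=0$. So $2n$ uniform goods can be divided online without envy, with high probability. This is the smallest multiple of $n$ that works even offline.

**High means.** If $\bar\mu$ is the average mean utility, Jensen's inequality gives $\Delta_n(1)\ge1-r(1-\bar\mu)$. At $m=5n$, for example, no online algorithm succeeds with high probability when $\bar\mu$ stays above a constant larger than $4/5$.

**The average distribution does not decide the answer.** Let $r=3$ and let $n$ be even. Give half of the goods uniform shortfalls. Give the other half the mixture $\frac14\mathrm{Unif}[0,1]+\frac34\mathrm{Unif}[0,\frac15]$, which has mean $1/5$.

The average $\bar F$ has a nonincreasing density and mean $7/20>1/3$. If all goods had distribution $\bar F$, Lemma 3.1 and Theorem 2.1 would give $\mathrm{OPT}_n\to1$.

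In the actual instance, every partition has at least $n/4$ groups containing two or more goods of the second kind. Each such group has expected total shortfall at most $9/10$. So $\Delta_n(1)\ge1/40$, and $\mathrm{OPT}_n$ stays bounded away from $1$ for every arrival order.

## 7 Discussion and Future Work

For a fixed number of goods per agent, online envy-freeness with high probability is governed by a coupling condition on groups of distributions. Under that condition, the online guarantee extends from order $n\log n$ goods down to $rn$ goods. Without it, even full access to each arriving good does not suffice.

Several questions remain. Our algorithm uses the distributions and may read all $n$ utilities of a good, and we have not tried to reduce either requirement. Our analysis fixes $r$, so it does not cover slowly growing $r$. Finally, for general non-identical goods we determine when $\mathrm{OPT}_n\to1$, but not its asymptotic value otherwise. The last example shows that the bound of Theorem 2.3 is not always attained.
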